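# Limits of Multilevel Optimal Transport: Sharp Complexity Bounds for Wasserstein-1 Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yin, Li and Chow accelerate two primal-dual solvers for the Wasserstein-1 distance on an $N\times N$ grid by coarse-to-fine initialization. Under assumptions on the discrete solutions, they bound the cost by $N^3$ up to logarithms. We find the worst-case cost without these assumptions, for the ground metrics $\ell^p$, $p\in\{1,2\}$. Let the step sizes be fixed on each level, comparable on consecutive levels, and equal to $\mu,\tau$ on the finest one. Then computing a flux and a potential to accuracy $1/N$ takes $N(N^{1/p}/\mu+1/\tau)$ iterations, up to logarithms in the count and the accuracy. Averaged single-level iterations attain this bound, so the multilevel initialization gains no power of $N$.

We also study deterministic programs built from arbitrary stencils, grid transfers and finite-precision Poisson solves. For $p=1$ and bounded densities, programs that respect the vertical symmetries of the grid need $\Omega(N^3/\log N)$ work to compute the flux to accuracy $1/N$, which is sharp up to logarithms. Without any symmetry, the distance alone requires $\Omega(N^{1/(2p)}/\log N)$ such grid operations.

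## 1. Introduction

The Wasserstein-1 distance between two densities is the least cost of a flux that carries one to the other. On a grid, this is a convex problem with a local constraint, and it suits first-order methods. Li et al. [10] solved it by the Chambolle–Pock iteration [2]. Jacobs et al. [8] added one Poisson solve per step. For arbitrary planar measures and the Euclidean metric, their estimates give $\varepsilon^{-3/2}$ iterations for accuracy $\varepsilon$, up to a logarithm. Liu, Yin, Li and Chow [11] combined both solvers with the cascadic method [1] and observed large speedups. They proved the bounds $O(N^3\log N)$ and $O(N^3\log^2N)$, assuming that the discrete solutions are bounded in $L^2$ and are close on consecutive levels.

Existing lower bounds concern different questions. Ouyang and Xu [15] bounded the speed of first-order methods on saddle-point problems whose matrix is chosen by an adversary. Lu and Yang [12] showed how near-degeneracy slows the primal-dual iteration on linear programs. Mai et al. [13] proved two-party communication bounds for estimating transport costs. In our setting the matrix is the fixed grid divergence, and the solver may use coarse grids and Poisson solves. For $p=1$ the problem is a minimum-cost flow and can be solved in almost linear time [3], so a polynomially superlinear lower bound must restrict the method.

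**Motivations and contributions.** In some experiments of [11], one or two iterations suffice on the finest grid. This suggests that a better analysis, better step sizes or a full multigrid cycle might give a cost near $N^2$. We show that none of these works in the worst case, within the classes of methods defined in Section 3.

- For $p\in\{1,2\}$ and arbitrary densities, we determine up to logarithms what it costs the algorithms of [11] to compute a flux and a potential (Theorems 4.4 and 4.6). A single input is hard for all admissible step sizes and all stopping rules. For the Poisson-based solver with $p=2$, the best iteration count is $N^{5/4}$. At grid accuracy this lowers the exponent $3/2$ of [8], and the new exponent is optimal.
- For $p=1$ and bounded densities, every symmetric grid program needs $\Omega(N^3/\log N)$ work to compute the flux (Theorem 5.2). This class includes nonlinear V- and W-cycles with symmetric local smoothers.
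- Without symmetry, a grid program still needs polynomially many instructions just to estimate the distance (Theorem 5.3).

The bounds of [11] are conditional, so our results do not contradict them.

Sections 2 and 3 define the problem and the algorithms. Section 4 treats the primal-dual solvers, and Section 5 treats general grid programs. Three lemmas are proved in the appendices.

## 2. Problem description

### 2.1. Discretization

Let $N=2^L$, $h=1/N$ and $\Omega^h=\{0,h,\dots,1-h\}^2$. The grid of [11] has one more row and column, and Section 4 applies to it unchanged.

Put $\langle u,v\rangle=h^2\sum_xu(x)\cdot v(x)$ and $\|u\|^2=\langle u,u\rangle$. We write $|\cdot|$ for the Euclidean norm, $\|u\|_{L^1(S)}=h^2\sum_{x\in S}|u(x)|$, and $\delta_x=h^{-2}\mathbf 1_{\{x\}}$.

A *flux* is a map $m:\Omega^h\to\mathbb R^2$ with $m_i(x)=0$ whenever $x+he_i\notin\Omega^h$. Let $D=(D_1,D_2)$ be the forward-difference gradient, set to zero on these missing edges. Its adjoint $A=D^*$ is minus the divergence. The datum $\rho=\rho^1-\rho^0$ is a difference of two probability densities, that is, an element of
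$$\mathcal D=\{\sigma:\ \langle\sigma,1\rangle=0,\ \|\sigma\|_{L^1}\le2\}.$$

Throughout, $p\in\{1,2\}$ and $1/p+1/q=1$. Let $f(m)=h^2\sum_x\|m(x)\|_p$. Call $\phi$ *admissible* if $\|D\phi(x)\|_q\le1$ for all $x$. The discrete distance is
$$W(\rho)=\min\{f(m):Am=\rho\}=\max\{\langle\phi,\rho\rangle:\phi\text{ admissible}\}.$$
It is a norm on functions of mean zero, and $W(\delta_x-\delta_y)\le\|x-y\|_1$.

### 2.2. Accuracy

Iterates need not be feasible, so we allow errors in the constraints. A flux $m$ is *$\varepsilon$-optimal* if
$$f(m)\le W(\rho)+\varepsilon,\qquad W(\rho-Am)\le\varepsilon. \tag{2.1}$$
A potential $\phi$ is *$\varepsilon$-optimal* if
$$\langle\phi,\rho\rangle\ge W(\rho)-\varepsilon,\qquad \langle\phi,\sigma\rangle\le W(\sigma)+\varepsilon\quad\text{for all }\sigma\in\mathcal D. \tag{2.2}$$
The last condition holds whenever $\phi$ is uniformly within $\varepsilon/2$ of an admissible function.

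Fix a large integer $B$. The letters $c,C$ denote positive constants that depend at most on $B$, and $N$ is assumed large in terms of $B$.

## 3. Algorithm description

### 3.1. Two primal-dual algorithms

**Algorithm 1** ([10]). With $\mu\tau\|A\|^2\le1-1/B$, iterate
$$m^{k+1}=\operatorname{prox}_{\mu f}(m^k+\mu D\phi^k),\qquad \phi^{k+1}=\phi^k+\tau\big(\rho-A(2m^{k+1}-m^k)\big).$$

**Algorithm 2** ([8]). With $\mu\tau\le1-1/B$ and $\psi^{-1}=\psi^0$, iterate
$$m^{k+1}=P_\rho\big(m^k-\mu(2\psi^k-\psi^{k-1})\big),\qquad \psi^{k+1}=P_q(\psi^k+\tau m^{k+1}).$$
Here $P_q$ projects pointwise onto the unit $\ell^q$ ball. The map $P_\rho(m)=m+D(AD)^+(\rho-Am)$ projects onto $\{Am=\rho\}$ by one Poisson solve. The potential $\phi$ attached to $\psi$ is defined by letting $D\phi$ be the orthogonal projection of $\psi$ onto the range of $D$.

We write $\xi$ for the dual variable, $\phi$ or $\psi$, and put
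$$E(m,\xi)=\|m\|^2/\mu+\|\xi\|^2/\tau.$$

### 3.2. Multilevel initialization

Level $l$ has mesh size $h_l=2^{-l}$. Its datum $\rho_l$ is obtained by collecting the mass of $\rho$ in dyadic blocks of side $h_l$. Define transposition by $u^\top(x_1,x_2)=u(x_2,x_1)$ for functions and $m^\top=(m_2^\top,m_1^\top)$ for vector fields.

A *run of Algorithm 1M or 2M* starts from zero on some level and visits the finer levels in order. On level $l$ it performs $k_l$ steps of Algorithm 1 or 2 with step sizes $\mu_l,\tau_l$. It then forms a convex combination of the flux iterates and one of the dual iterates, such as the last iterate or the average. This pair is interpolated to the next level, or returned if $l=L$. We require that:

- the interpolations are linear, have norm at most $B$, and commute with transposition;
- each step size changes by a factor at most $B$ between consecutive levels.

The step sizes, counts and weights may depend on $\rho$ in any way. The interpolations and parameters of [11] meet these requirements. On the finest level we write $\mu,\tau$ for $\mu_L,\tau_L$.

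### 3.3. A framework: grid programs

A *register* is an array on one of the levels $0,\dots,L$. Its entries are integer multiples of $N^{-B}$ of size at most $N^B$, and we assume that no overflow occurs. A *grid program* is deterministic and starts with the register $\rho$. Each instruction creates a register on some level $l$ from at most $B$ earlier ones, in one of three ways.

- **Stencil.** The entry at $x$ is an arbitrary function, which may depend on $x$, of the entries within distance $Bh_l$ of $x$ on levels $l$ and $l+1$. This includes restriction.
- **Prolongation.** This is the same operation with inputs on level $l-1$.
- **Poisson solve.** Given $v$, the result is a register within $N^{-B}$ of $(AD)^+v$ in the maximum norm.

The program must be correct for every permitted result of its Poisson solves. It may branch on registers of level $0$, which are scalars. Inner products, line searches and stopping tests are therefore available.

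To define symmetry, give each register one of two types. A *cell register*, like $\rho$, $\phi$ or $m_1$, has its entries at heights $x_2+h_l/2$ and is extended evenly across heights $0$ and $1$. An *edge register*, like $m_2$, has its entries at heights $x_2+h_l$, vanishes at heights $0$ and $1$, and is extended oddly. A program is *symmetric* if:

- each stencil or prolongation is a local rule on extended arrays that commutes with the reflection $x_2\mapsto-x_2$;
- stencils commute with the vertical shift by $h_l$, and prolongations with the shift by $2h_l$;
- prolongations preserve independence of $x_2$;
- Poisson solves act on cell registers.

For $p=1$, Algorithms 1 and 2 are symmetric, and so are the usual cell-centered grid transfers.

## 4. Analysis of computational costs

### 4.1. Stability of the iterations

We use the proximal-point form of the iterations [7]. For Algorithm 1, let
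$$z^k=(m^k,\phi^k),\qquad M=\begin{pmatrix}1/\mu&D\\A&1/\tau\end{pmatrix},\qquad F(m,\phi)=(\partial f(m)-D\phi,\ Am-\rho).$$
For Algorithm 2, let
$$z^k=(m^{k+1},\psi^k),\qquad M=\begin{pmatrix}1/\mu&I\\I&1/\tau\end{pmatrix},\qquad F(m,\psi)=(\mathcal N_\rho(m)+\psi,\ \mathcal N_q(\psi)-m),$$
where $\mathcal N_\rho$ and $\mathcal N_q$ are the normal cones of the two constraint sets. In both cases the updates say that
$$M(z^{k-1}-z^k)\in F(z^k), \tag{4.1}$$
and the step-size conditions give $cE(z)\le\|z\|_M^2\le2E(z)$.

**Lemma 4.1.** *Run either algorithm on one grid, with the same step sizes, for two data with $\rho-\rho'=Ag$. Let $\Delta$ denote differences between the two runs. Then, for $i,j\le k$,*
$$E(\Delta m^i,\Delta\xi^j)\le C\big(E(\Delta m^0,\Delta\xi^0)+\|g\|^2/\mu+kf(g)\big).$$

*Proof.* Put $d^j=\Delta z^j-(g,0)$. Subtract the two inclusions (4.1) and pair the result with $d^j$. Monotonicity and cancellation of the bilinear terms give
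$$\langle d^{j-1}-d^j,d^j\rangle_M\ge-\langle s-s',g\rangle\ge-2f(g).$$
For Algorithm 1, $s$ and $s'$ are subgradients of $f$. For Algorithm 2, they are the two dual iterates, and we use $\Delta m^{j+1}-g\in\ker A$. It follows that
$$\|d^j\|_M^2\le\|d^{j-1}\|_M^2+4f(g). \tag{4.2}$$

This proves the lemma for Algorithm 1. For Algorithm 2 we must also bound $d^0$. The field $\Delta m^1-g$ is the projection of $\Delta m^0-g-\mu\Delta\psi^0$ onto $\ker A$. Since $\mu\le1/\tau$, the required bound follows. ∎

### 4.2. A hard example

We construct a datum that is invariant under transposition on coarse grids, although its approximate solutions are far from invariant. For $p=2$, the maximum of admissible functions need not be admissible. We use the following substitute, proved in Appendix A.

**Lemma 4.2.** *The maximum, or the minimum, of $J$ admissible functions is uniformly within $2h\log J$ of an admissible function.*

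Let $\varepsilon=Kh$ with $1\le K\le\log^2N$. Let $\theta$ be a small absolute constant, and let $H$ be the dyadic number with $\varepsilon\le\theta^2H<2\varepsilon$. Put
$$d=H/4,\qquad \ell=1/8+d,\qquad y=x-(1/4,1/4).$$

The first ingredient consists of four point masses at the corners of a nearly square rectangle. In the coordinates $y$,
$$a=-\frac14\sum_{s_1,s_2=\pm1}s_1s_2\,\delta_{(s_1\ell,\;s_2(\ell+d))}.$$
Transport along the horizontal sides gives $W(a)\le\ell$.

The second ingredient is a weak oscillation. In the coordinates $x$, let
$$Q=[\tfrac12,\tfrac58)\times[\tfrac78,1),\qquad G(s)=\min\{\operatorname{dist}(s,H\mathbb Z),H/4\},$$
$$g=\theta\,G(x_1+h)\mathbf 1_Q\,e_1,\qquad b=Ag.$$
Then $b$ is supported in $Q$, $|b|\le\theta$, and $f(g)=\frac3{16}\theta H|Q|$. For $t\in\{0,1\}$, set
$$\rho=ta+b-b^\top. \tag{4.3}$$

On each dyadic block of side $H$, the function $b$ has mass zero, and $a$ and $a^\top$ have equal mass. Hence $\rho-\rho^\top$ has mass zero on every such block.

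**Lemma 4.3.** *If $\theta$ is small enough, the datum (4.3) has the following properties.*

1. *If $t=1$, every $\varepsilon$-optimal flux satisfies $\|m-m^\top\|^2\ge cH^{-1/p}$.*
2. *For either $t$, every $\varepsilon$-optimal potential satisfies $\|\phi-\phi^\top\|\ge c$ and $\|D(\phi-\phi^\top)\|\ge c$.*

*Proof.* The constants in this proof do not depend on $\theta$. We compute differences of explicit functions on all of $h\mathbb Z^2$. This is harmless because fluxes vanish on the missing edges.

**Step 1: A dual certificate.** Let
$$\phi_0(y)=\tfrac12|y_1-y_2|-\tfrac12|y_1+y_2|=-\operatorname{sgn}(y_1y_2)\min\{|y_1|,|y_2|\}.$$
Then $\langle\phi_0,a\rangle=\ell$. Put $\nu=D\phi_0$ off the diagonal $y_1=y_2$, and $\nu=0$ on it. For $y_1>y_2$, we have $\nu=e_1$ if $y_1+y_2<0$ and $\nu=-e_2$ otherwise. The remaining values follow from $\nu^\top=\nu$.

Define $\phi_1$ by replacing $\frac12|y_1-y_2|$ with $\Gamma(y_1-y_2)$. Here $\Gamma$ is even, $\Gamma(0)=0$, and its slope on $[jh,(j+1)h]$ is $(1-2^{-j})/2$ for $j\ge0$. Then $|\phi_1-\phi_0|\le h$.

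On the diagonal, $D\phi_1=\pm(\frac12,\frac12)$. At $y_1-y_2=jh$ with $j\ge1$, put $\alpha=2^{-j-1}\le\frac14$. Then $D\phi_1=(1-\alpha,2\alpha)$ where $\nu=e_1$, and $D\phi_1=(-\alpha,-1+2\alpha)$ where $\nu=-e_2$. These cases and their transposes give
$$|D\phi_1-\nu/4|\le3/4. \tag{4.4}$$
In particular, $\phi_1$ is admissible.

Next let $S(s)=\operatorname{sgn}(s)(|s|-d)_+$ and $\phi_2(y)=\phi_1(y_1,S(y_2))$. This function is also admissible, and $|D\phi_2|\le\frac12$ on the strip $\Sigma=\{-d\le y_2<d\}$. For $i=1,2$ we have $\langle\phi_i,a\rangle\ge\ell-h$.

**Step 2: The direction of the flux.** Let $t=1$ and let $m$ be $\varepsilon$-optimal. Since $W(b)\le\theta H$,
$$f(m)\le\ell+C\theta H,\qquad W(a-Am)\le C\theta H. \tag{4.5}$$
Therefore $f(m)-\langle D\phi_i,m\rangle\le C\theta H$ for $i=1,2$. For $i=2$, this gives
$$\|m\|_{L^1(\Sigma)}\le C\theta H. \tag{4.6}$$
For $i=1$, it combines with (4.4) to give $f(m)-\langle\nu,m\rangle\le C\theta H$.

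Let $m^\perp=m-(\nu\cdot m)\nu$. Pointwise,
$$|m^\perp|\le\|m\|_1-\nu\cdot m,\qquad |m^\perp|^2\le2|m|(|m|-\nu\cdot m).$$
Use the first inequality for $p=1$, and the second with Cauchy–Schwarz for $p=2$. With $w=H^{1/p}$, we obtain
$$\|m^\perp\|_{L^1}\le C\sqrt\theta\,w. \tag{4.7}$$

**Step 3: Concentration of the flux.** Define
$$\chi(y)=\Big(1-\frac{\big|\,\|y\|_\infty-\ell-d\,\big|}{w}\Big)_+,\qquad \zeta(y)=-y_1\,\chi(y)\,\max\{-1,\min\{1,y_2/d\}\}.$$
Then $\langle\zeta,a\rangle=\ell$. Also $|D\zeta|\le C/H$ everywhere, and $|D\zeta|\le C/w$ outside $\Sigma$.

The forward edge parallel to $\nu(y)$ preserves $\|y\|_\infty$. So, outside $\Sigma$, the product $\nu\cdot D\zeta$ equals $\chi$ where $\nu=\pm e_1$ and vanishes elsewhere. Let $U=\{\nu=\pm e_1,\ \chi>0\}$. By (4.5)–(4.7),
$$\ell-C\theta\le\langle D\zeta,m\rangle\le\|m\|_{L^1(U)}+C\sqrt\theta.$$

The sets $U$ and $U^\top$ are disjoint, and $\|m\|_{L^1}\le\ell+C\theta$. Hence $\|m\|_{L^1(U^\top)}\le C\sqrt\theta$, and $\|m-m^\top\|_{L^1(U)}\ge1/16$ for small $\theta$. Since $U$ has area at most $Cw$, Cauchy–Schwarz proves part 1.

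**Step 4: The potential.** Let
$$\Phi(y)=\max\big\{\phi_0(y_1,S(y_2)),\ \min\{y_1-\tfrac12,\ y_2-\tfrac34\}\big\}.$$
This function equals $y_1-\frac12$ on the closure of $Q$, equals $d-y_2$ on the closure of $Q^\top$, and equals $\phi_0$ at the four point masses. Thus $\langle\Phi,\rho\rangle=t\ell+2f(g)$. By Step 1 and Lemma 4.2, $\Phi$ is within $Ch$ of an admissible function. So
$$W(\rho)\ge t\ell+2f(g)-Ch.$$

Let $\phi$ be $\varepsilon$-optimal. Apply (2.2) with $\sigma=ta-b^\top$ and with $\sigma=ta+b$. For both $v=\phi$ and $v=-\phi^\top$, this gives
$$\langle Dv,g\rangle\ge f(g)-C\varepsilon.$$

The flux $g'=\frac14\theta H\mathbf 1_Qe_1-g$ has $f(g')=\frac1{16}\theta H|Q|$ and $Ag'\in\mathcal D$. By (2.2), $\langle Dv,g'\rangle\ge-f(g')-\varepsilon$. Adding the two inequalities shows that the mean of $D_1v$ over $Q$ is at least $\frac12-C\theta\ge\frac13$.

For $u=\phi-\phi^\top$, the mean of $D_1u$ over $Q$ is therefore at least $\frac23$, so $\|Du\|\ge c$. Moreover, $u$ increases by at least $1/12$ along some row of $Q$, so $|u|\ge1/24$ at some node. By (2.2), $|u(x)-u(x')|\le2\|x-x'\|_1+2\varepsilon$. Hence $\|u\|\ge c$. ∎

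### 4.3. Analysis of Algorithms 1M and 2M

**Theorem 4.4.** *Let $p\in\{1,2\}$ and $\varepsilon=Kh$, with $1\le K\le\log^2N$. For a run of Algorithm 1M or 2M as in Section 3.2, let $k$ be the total number of iterations on the levels with $h_l\le C\varepsilon$.*

1. *There is a datum $\rho\in\mathcal D$ for which every run that returns an $\varepsilon$-optimal flux and an $\varepsilon$-optimal potential satisfies*
$$k\ge cK^{-C}N\Big(\frac{N^{1/p}}\mu+\frac1\tau\Big).$$
2. *There are two densities with values in $[\frac12,\frac32]$ for which every run with $\mu\ge\tau$ that returns an $\varepsilon$-optimal potential satisfies $k\ge cK^{-C}N/\tau$.*

Iterations on the coarser levels are not counted, so they may be as many as one likes. In [11], Algorithm 1M uses $\mu=\tau\asymp h$. By part 2, it then needs $\Omega(N^4)$ work for a potential of accuracy $O(h)$, even on densities bounded above and below.

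*Proof.* Take the datum (4.3), with $t=1$ for part 1 and $t=0$ for part 2. In part 2 the densities are $1$ and $1+\rho$.

The transpose of a run for $\rho$ is a run for $\rho^\top$ with the same parameters. On levels with $h_l\ge H$, the two data coincide, and so do the two runs.

On a finer level, $\rho_l-\rho_l^\top$ has mass zero on each block of side $H$. Route its positive and negative parts to each other along shortest lattice paths inside the blocks. This gives $\rho_l-\rho_l^\top=Ag_l$ with $f(g_l)\le CH$ and $|g_l|\le C/h$. Hence $\|g_l\|^2\le\gamma$, where $\gamma=CK$. For $t=0$, each block contains mass at most $CH^2$, and we may take $\gamma=CK^3h^2$.

There are at most $\log_2(H/h)\le C+\log_2K$ finer levels. Apply Lemma 4.1 on each of them. Interpolation and the change of step sizes multiply $E$ by at most $B^3$ per level. The output $(m,\xi)$ therefore satisfies
$$E(m-m^\top,\xi-\xi^\top)\le CK^C(\gamma/\mu+kh).$$

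By Lemma 4.3, the left side is at least $c(H^{-1/p}/\mu+1/\tau)$ in part 1, and at least $c/\tau$ in part 2. For Algorithm 2M we use here that $\|\psi-\psi^\top\|\ge\|D(\phi-\phi^\top)\|$. In both cases the term containing $\gamma$ is absorbed for large $N$, and the theorem follows. ∎

### 4.4. Analysis of Algorithms 1 and 2

The matching upper bound needs nearly optimal fluxes of small norm. These are constructed in Appendix B.

**Lemma 4.5.** *Let $\varepsilon_0=0$ for $p=1$ and $\varepsilon_0=Ch\log N$ for $p=2$. Every $\sigma\in\mathcal D$ has a flux $m_\sigma$ with*
$$Am_\sigma=\sigma,\qquad f(m_\sigma)\le W(\sigma)+\varepsilon_0,\qquad \|m_\sigma\|^2\le CN^{1/p}.$$
*For $p=1$, there is also an optimal flux of norm at most $\|\sigma\|$.*

**Theorem 4.6.** *Let $p\in\{1,2\}$, $\rho\in\mathcal D$ and $\varepsilon\ge\max\{h,4\varepsilon_0\}$. Start Algorithm 1 or 2 from zero on the finest grid. The average of $z^1,\dots,z^k$ gives an $\varepsilon$-optimal flux and an $\varepsilon$-optimal potential whenever*
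$$k\ge\frac C\varepsilon\Big(\frac{N^{1/p}}\mu+\frac1\tau\Big).$$

Together with Theorem 4.4, this shows that the best ratio $\mu/\tau$ is $N^{1/p}$, up to logarithms. For Algorithm 2 and $p=2$, it gives $\mu\asymp N^{1/4}$. A step size of this order already appears in the experiments with two point masses in [8]. The idea of comparing with a nearly optimal flux of small norm is also taken from that paper.

*Proof.* Let $R=CN^{1/(2p)}$ bound the norms in Lemma 4.5. Let $\mathcal L$ be the Lagrangian. It is $f(m)+\langle\phi,\rho-Am\rangle$ for Algorithm 1, and $\langle\psi,m\rangle$ on the constraint sets for Algorithm 2.

Pair (4.1) with the difference between the iterate and a test point $z=(m,\xi)$, and sum over the steps. By convexity, as in [2], the average $(\bar m,\bar\xi)$ satisfies
$$\mathcal L(\bar m,\xi)-\mathcal L(m,\bar\xi)\le\frac{\|z-z^0\|_M^2}{2k}\le\eta:=\frac Ck\Big(\frac{R^2}\mu+\frac1\tau\Big) \tag{4.8}$$
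whenever $\|m\|\le2R$ and $\|\xi\|\le C$. For Algorithm 2 we used $\|m^1\|=\|P_\rho(0)\|\le R$.

**Step 1: Algorithm 1.** Take for $\xi$ twice an optimal potential of mean zero for $\rho-A\bar m$. Then
$$W(\rho)+W(\rho-A\bar m)\le f(\bar m)+2W(\rho-A\bar m)\le f(m)+\langle\bar\phi,\rho-Am\rangle+\eta.$$
The choice $m=m_\rho$ gives (2.1) with error $\varepsilon_0+\eta$. The choices $m=0$ and $m=m_\rho+m_\sigma$ give the two parts of (2.2) with error $2\varepsilon_0+\eta$.

**Step 2: Algorithm 2.** Here $A\bar m=\rho$. Write $\bar\psi=D\bar\phi+r$ with $Ar=0$. In (4.8), maximize over $\xi$ and take $m=m_\rho-Rr/\|r\|$, or $m=m_\rho$ if $r=0$. This gives
$$f(\bar m)+R\|r\|\le\langle\bar\psi,m_\rho\rangle+\eta\le W(\rho)+\varepsilon_0+\eta.$$
So (2.1) holds with error $\varepsilon_0+\eta$, and $R\|r\|\le\varepsilon_0+\eta$. The identity $\langle\bar\phi,\sigma\rangle=\langle\bar\psi-r,m_\sigma\rangle$ now yields
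$$\langle\bar\phi,\rho\rangle\ge f(\bar m)-\eta\ge W(\rho)-\eta,\qquad \langle\bar\phi,\sigma\rangle\le W(\sigma)+2\varepsilon_0+\eta.$$

In both cases it suffices that $\eta\le\varepsilon/2$. ∎

### 4.5. Summary of complexities

Table 1 follows from Theorems 4.4 and 4.6, since one iteration costs $N^2$ up to a logarithm.

**Table 1.** Worst-case work over $\mathcal D$ for a flux and a potential of accuracy $\max\{h,4\varepsilon_0\}$, up to logarithms. Each entry is a lower bound for multilevel runs and is attained on a single level with averaging.

| Algorithm | Step sizes | $p=1$ | $p=2$ |
|---|---|---|---|
| 1M | $\mu=\tau\asymp h$, as in [11] | $N^5$ | $N^{9/2}$ |
| 1M | best possible | $N^{9/2}$ | $N^{17/4}$ |
| 2M | $\mu=\tau=1/2$, as in [11] | $N^4$ | $N^{7/2}$ |
| 2M | best possible | $N^{7/2}$ | $N^{13/4}$ |

## 5. Analysis of grid programs

We now allow the iteration itself to change. The obstacle is that a Poisson solve transmits fine stripes only over short distances. The same decay underlies the fast multipole method [6].

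On level $l$, expand functions as
$$v=\sum_{0\le j<1/h_l}v_j(x_1)\cos\big(\pi j(x_2+h_l/2)\big),$$
and let $v_{\ge J}$ be the part with $j\ge J$. The next lemma is proved in Appendix C.

**Lemma 5.1.** *Let $u=(AD)^+v$, $J\ge1$ and $R>0$.*

1. *If $v_{\ge J}$ vanishes on the columns at distance less than $R$ from $x$, then $|u_{\ge J}(x)|\le2\|v\|_\infty e^{-JR}$.*
2. *If $v$ vanishes on $\{x_1<s\}$, then the restriction of $u-u_{\ge J}$ to that set lies in a space of dimension at most $J+1$ that does not depend on $v$. The same holds for $\{x_1\ge s\}$.*

Let $w\in[4h,1]$ be dyadic. Put $\chi(x_2)=\cos(2\pi(x_2+h/2)/w)$ and $\omega=\operatorname{sgn}\chi$. For $\alpha\in\{\pm1\}^{1/w}$, let $a_\alpha=1+\alpha_j\omega$ on the interval $[jw,(j+1)w)$. The hard data are
$$\rho_{\alpha\beta}=8a_\beta(x_2)\mathbf 1_{\{x_1\ge7/8\}}-8a_\alpha(x_2)\mathbf 1_{\{x_1<1/8\}}.$$
Both densities are bounded by $16$. We have $\langle x_1,\rho_{\alpha\beta}\rangle=7/8$, and horizontal transport shows that $W(\rho_{\alpha\alpha})=7/8$.

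### 5.1. Symmetric programs

**Theorem 5.2.** *Let $p=1$ and $h\le\varepsilon\le1/80$. There are two densities bounded by $16$ on which every symmetric grid program that returns an $\varepsilon$-optimal flux needs, in the worst case, at least*
$$\frac c{\varepsilon\log N}$$
*instructions on levels with $h_l<80\varepsilon$. Conversely, a symmetric program with $O(1/\varepsilon)$ instructions returns an $\varepsilon$-optimal flux for all densities bounded by $16$.*

Count one operation for each entry written. For $\varepsilon=O(h)$, the least work in this class then lies between $cN^3/\log N$ and $CN^3\log N$. The mechanism is related to the failure of standard coarsening for anisotropic linear equations [16], but here the stencils may be nonlinear and Poisson solves are allowed.

*Proof.* Let $w$ be the dyadic number in $[40\varepsilon,80\varepsilon)$. Take $\rho=\rho_{\alpha\alpha}$ with all $\alpha_j=1$.

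**Step 1: An accurate flux carries the stripes across the square.** Let $m$ be $\varepsilon$-optimal. Then $\|m_1\|_{L^1}\ge\langle x_1,Am\rangle\ge7/8-\varepsilon$, so $\|m_2\|_{L^1}\le2\varepsilon$.

Let $\zeta=r(x_1)\chi(x_2)$, where $r$ rises linearly from $0$ to $1$ on $[3/8,5/8]$ and is constant on either side. The number $\langle\zeta,\rho\rangle$ is the mean of $|\chi|$, which is at least $1/2$. Also $|D_i\zeta|\le2\pi/w$. Hence
$$\langle D_1\zeta,m_1\rangle\ge\tfrac12-6\pi\varepsilon/w>0.$$
Since $\chi$ has mean zero, $m_1$ must depend on $x_2$ in some column with $3/8\le x_1<5/8$.

**Step 2: The stripes advance slowly.** Call an instruction *fine* if its output has $h_l<w$. Let $R=Cw\log N$ with $C$ large. We choose the results of the Poisson solves so that, after $t$ fine instructions:

(a) every extended register on level $l$ has period $\max\{w,h_l\}$ in $x_2$;

(b) every register is independent of $x_2$ on $\{1/8+tR\le x_1<7/8-tR\}$.

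Both statements hold initially. On levels with $h_l\ge w$, property (a) implies (b).

A stencil preserves (a) because it commutes with shifts. So does a prolongation with $2h_l\le w$. A prolongation with $2h_l>w$ has inputs independent of $x_2$, so its output is independent of $x_2$ as well. Fine stencils and prolongations preserve (b) by symmetry and locality, since $Bh_l\le R$.

Consider a Poisson solve with input $v$ and exact solution $u$. If $h_l\ge w$, return $u$ rounded to the nearest register. Otherwise, (a) says that $v$, and hence $u$, contains only frequencies $j$ divisible by $2/w$. On the new strip in (b), Lemma 5.1 gives
$$|u-u_0|\le2N^Be^{-2R/w}\le N^{-B}/2.$$
Return the rounded value of $u_0(x_1)$ on that strip and the rounded value of $u$ elsewhere. This result is permitted and satisfies (a) and (b).

By Step 1 and (b), the program cannot finish while $tR\le1/4$. This proves the lower bound.

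**Step 3: The upper bound.** By Lemma 4.5, some optimal flux has norm at most $16$. Use it in (4.8) for Algorithm 2 with $\mu=\tau=1/2$. The averaged flux is feasible and satisfies $f(\bar m)\le W(\rho)+C/k$.

Each step uses $O(1)$ symmetric instructions, with rounding toward zero. By (4.2) with $g=0$, the step is nonexpansive. The errors of $O(N)$ steps therefore add up to $O(N^{C'-B})$ with $C'$ absolute, which is negligible for large $B$. ∎

### 5.2. Arbitrary programs

**Theorem 5.3.** *Let $p\in\{1,2\}$ and $h\le\varepsilon\le c$. Suppose a grid program returns a scalar within $\varepsilon$ of $W(\rho)$ for all densities bounded by $16$. Then, in the worst case, it executes at least*
$$\frac{c\,\varepsilon^{-1/(2p)}}{\log N}$$
*instructions.*

A V-cycle with a bounded number of local smoothing steps has $O(\log N)$ instructions. So no polylogarithmic number of such cycles and Poisson solves reaches accuracy $O(h)$ on all bounded densities. The proof uses the fooling-set method [9]. The square-root loss is familiar from data movement on pyramid computers [14]. Here we must also simulate the Poisson solves.

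*Proof.* **Step 1: Many distinguishable inputs.** Suppose $\alpha$ and $\beta$ differ in at least a quarter of their positions, and let $Am=\rho_{\alpha\beta}$. Then $\|m_1\|_{L^1}\ge7/8$.

The net flux through a horizontal line is the integral of $a_\alpha-a_\beta$ up to that line. Each differing position therefore contributes at least $w^2/4$ to $\|m_2\|_{L^1}$, so $\|m_2\|_{L^1}\ge w/16$. By Minkowski's inequality,
$$W(\rho_{\alpha\beta})\ge\big((7/8)^p+(w/16)^p\big)^{1/p}\ge7/8+cw^p.$$
Choose $w\asymp\varepsilon^{1/p}$ so that this exceeds $7/8+2\varepsilon$.

A greedy choice gives $2^{c/w}$ sign vectors that pairwise differ in at least a quarter of their positions. Suppose Alice knows $\alpha$, Bob knows $\beta$, and a deterministic protocol announces $W(\rho_{\alpha\beta})$ to within $\varepsilon$. If two of the inputs $(\alpha,\alpha)$ and $(\beta,\beta)$ had the same transcript, then $(\alpha,\beta)$ would have it too, and its answer would be wrong. So the protocol needs $c/w$ bits.

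**Step 2: Simulation of a program.** Suppose the program always stops within $T$ instructions, and put $R=1/(8T)$. After $t$ instructions, Alice will know all registers on $\{x_1<3/4-tR\}$, and Bob will know them on $\{x_1\ge1/4+tR\}$. These regions cover the square. Alice announces every scalar register, so both players know the next instruction and the final answer.

A stencil or prolongation with $Bh_l\le R$ needs no communication. Otherwise, each player lacks $O(1)$ columns of $O(T)$ entries. The other player sends them, using $O(T\log N)$ bits.

For a Poisson solve, split the input as $v^A+v^O+v^B$. The three parts are supported on the columns known only to Alice, to both, and only to Bob. Alice's new region is at distance at least $R$ from the support of $v^B$.

Apply Lemma 5.1 with $J=\lceil CT\log N\rceil$. On Alice's new region, $(AD)^+v^B$ is within $N^{-B}/8$ of a known space of dimension at most $J+1$. Its coordinates in an orthonormal basis of that space have size $N^{O(1)}$. So Bob can send an approximation $q^B$ with error at most $N^{-B}/4$, using $O(T\log^2N)$ bits. Alice likewise sends an approximation $q^A$ of $(AD)^+v^A$ on Bob's new region.

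In the sum $(AD)^+v^A+(AD)^+v^O+(AD)^+v^B$, replace the last term by $q^B$ on Alice's new region and the first term by $q^A$ on Bob's. Then round to the nearest register. This defines a single permitted result, and each player can compute it on their own new region.

The simulation uses $O(T^2\log^2N)$ bits. Step 1 gives $T^2\log^2N\ge c\varepsilon^{-1/p}$. ∎

## 6. Conclusion

For $p\in\{1,2\}$, arbitrary densities and the step sizes allowed in Section 3.2, multilevel initialization saves at most logarithmic factors in the worst case over the averaged single-level algorithms. For $p=1$ and bounded densities, the exponent $3$ is optimal among symmetric grid programs that compute the flux.

We have not treated $p=\infty$. Theorem 4.4 does not cover step sizes that vary within a level, and we do not know whether Theorem 5.3 is sharp.

## Appendix A. The proof of Lemma 4.2

For $p=1$ the maximum itself is admissible. For $p=2$, given admissible functions $u_1,\dots,u_J$, use the standard smoothing
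$$u=2h\log\sum_je^{u_j/(2h)}.$$
It is within $2h\log J$ of the maximum.

Fix $x$, and let the random vector $v$ equal $Du_j(x)$ with probability proportional to $e^{u_j(x)/(2h)}$. Then $D_iu(x)=2\log\mathbb Ee^{v_i/2}$. Jensen's inequality and the bound $e^s\le1+s+s^2$ for $|s|\le1$ give
$$0\le D_iu(x)-\mathbb Ev_i\le\tfrac12\operatorname{Var}v_i.$$
Since $|v|\le1$, it follows that
$$|Du(x)|\le|\mathbb Ev|+\tfrac12\big(1-|\mathbb Ev|^2\big)\le1.$$
For the minimum, change signs. ∎

## Appendix B. The proof of Lemma 4.5

**Step 1: The case $p=1$.** An optimal flux has no directed cycle, so each edge carries mass at most $1$. Thus $|m_i|\le N$, and $\|m\|^2\le Nf(m)\le2N$.

The last assertion of the lemma is a discrete $\ell^1$ analogue of the transport density estimates of [4]. Minimize $f(m)+\lambda\|m\|^2/2$ subject to $Am=\sigma$, where $\lambda>0$. The optimality condition is $m_i=\beta(D_i\phi)$ for some $\phi$, with $\beta(s)=\operatorname{sgn}(s)(|s|-1)_+/\lambda$.

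Since $\beta$ is nondecreasing, both $D_2m_1$ and $D_1m_2$ are pointwise nonnegative multiples of $D_1D_2\phi$. Operators acting on different coordinates commute, so
$$\langle D_1^*m_1,D_2^*m_2\rangle=\langle D_2m_1,D_1m_2\rangle\ge0.$$
Summation along grid lines gives $\|m_i\|\le\|D_i^*m_i\|$. Hence
$$\|m\|^2\le\|D_1^*m_1\|^2+\|D_2^*m_2\|^2\le\|\sigma\|^2.$$
Any limit point as $\lambda\to0$ is an optimal flux with the same bound.

**Step 2: Reduction to two points for $p=2$.** Let $u$ be $1$-Lipschitz on $\Omega^h$ for the Euclidean distance. Then $u(x)=\min_y\{u(y)+|x-y|\}$. Moreover, $|x-y|$ is within $Ch$ of the maximum of $v\cdot(x-y)$ over $N$ equally spaced unit vectors $v$. Two applications of Lemma 4.2 put $u$ within $Ch\log N$ of an admissible function.

By Kantorovich duality, $\sigma$ therefore has a transport plan of mass at most $1$ and Euclidean cost at most $W(\sigma)+Ch\log N$. By convexity, it suffices to find, for nodes $x\ne y$, a flux with
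$$Am=\delta_y-\delta_x,\qquad f(m)\le|x-y|+Ch\log N,\qquad \|m\|^2\le C\sqrt N.$$

**Step 3: Construction of the flux.** Put $\ell=|x-y|$, $v=(y-x)/\ell$, and
$$w(s)=\sqrt{h\,(h+\min\{s,\ell-s\})},\qquad 0\le s\le\ell.$$
Then $h\le w\le\sqrt h$ and $|w'|\le h/w$.

Let $Y$ be a random point with density $\kappa^2$, where $\kappa$ is a fixed smooth function supported in $(1/4,3/4)^2$. The point
$$Z_s=(1-w(s))(x+sv)+w(s)Y$$
stays in the convex hull of the grid. Its density $k_s$ is supported within $2w$ of $x+sv$ and satisfies $k_s\le C/w^2$. The function $\sqrt{k_s}$ has Lipschitz constant at most $C/w^2$. The velocity of $Z_s$ is a function $V_s(Z_s)$, and $|V_s-v|\le w+2|w'|\le Ch/w$.

Let $m^s_i(z)$ be the average of $k_sV_{s,i}$ over the segment of length $h$ that is centered at $z+he_i/2$ and perpendicular to $e_i$. Set $m=\int_0^\ell m^s\,ds$. By the continuity equation, $Am=\pi_\ell-\pi_0$, where $\pi_s$ is the density of the node nearest to $Z_s$.

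The densities $\pi_0$ and $\pi_\ell$ are supported within $Ch$ of $x$ and $y$. Correcting the two endpoints therefore adds $O(h)$ to the cost and $O(1)$ to the norm.

**Step 4: Cost and norm.** Fix $s$, and let $\lambda(z)$ be the maximum of $k_s$ within distance $h$ of $z$. The bounds in Step 3 give
$$|m^s(z)-\lambda v|\le C\sqrt\lambda\,h/w^2.$$
If $\lambda=0$, then $m^s(z)=0$. At the remaining $O(w^2/h^2)$ nodes,
$$|m^s|-v\cdot m^s\le\frac{|m^s-\lambda v|^2}{2\lambda}\le\frac{Ch^2}{w^4}.$$
Pairing $Am$ with the function $z\mapsto v\cdot z$ gives $\langle v,m\rangle=\ell+O(h)$. Hence
$$f(m)\le\ell+Ch+C\int_0^\ell\frac{h^2}{w(s)^2}\,ds\le\ell+Ch\log N.$$

Finally, $|m^s|\le C/w(s)^2$ and $\|m^s\|_{L^1}\le C$. If $w(s')\le w(s)$, then $|\langle m^s,m^{s'}\rangle|\le C/w(s)^2$, and this product vanishes unless $|s-s'|\le Cw(s)$. Therefore
$$\|m\|^2\le C\int_0^\ell\frac{ds}{w(s)}\le C\sqrt N.\qquad∎$$

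## Appendix C. The proof of Lemma 5.1

Let $n=1/h_l$. The cosines diagonalize $D_2^*D_2$ (see [5]), so for $j\ge1$,
$$(D_1^*D_1+\lambda_j)u_j=v_j,\qquad \lambda_j=4n^2\sin^2\frac{\pi j}{2n}\ge4j^2.$$
Since $|v_j|\le2\|v\|_\infty$, the maximum principle gives $|u_j|\le\|v\|_\infty/(2j^2)$.

Define $\kappa_j$ by $\sinh(\kappa_j/2)=\sin(\pi j/(2n))$, so that $\kappa_j\ge j/n$. Extend $u_j$ and $v_j$ by even reflection at both ends, and put $k=\lceil nR\rceil$. For $j\ge J$, the equation is homogeneous at all columns fewer than $k$ steps from $x_1$. Hence
$$|u_j(x_1)|=\frac{|u_j(x_1-kh_l)+u_j(x_1+kh_l)|}{2\cosh(k\kappa_j)}\le\frac{\|v\|_\infty}{j^2}e^{-jR}.$$
Summing over $j\ge J$ proves part 1.

For part 2, the boundary condition and the recurrence determine each $u_j$ with $j\ge1$ on $\{x_1<s\}$ from its value in the first column. They determine $u_0$ there from its first value and the mean of $v$. The modes $j<J$ thus depend linearly on $J+1$ numbers. The other side is treated in the same way. ∎
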